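# How Many Directions Does Directional Outlyingness Need to See Skewness in Log-Concave Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional outlyingness (DO) of Rousseeuw, Raymaekers and Hubert handles skewness by using separate scales above and below the median of each projection. In dimension $d$ it is computed from the normals of hyperplanes through $d$ random data points. For every log-concave distribution we determine, as $d\to\infty$, the exponential rate of the probability that the two scales in such a direction differ by a factor $r>1$. The rate is given by a variational formula over affine functions, exact up to an arbitrarily small change of $r$. It shows that exponentially many directions are needed. For the most favorable log-concave distributions, the exponent per dimension is about $0.58\,(r-1)^{2/3}$ as $r\downarrow1$. If the number of directions is subexponential and $n/d\to\infty$, the computed DO of a log-concave sample equals the computed Stahel-Donoho outlyingness up to a factor $1+o_P(1)$, uniformly over $\mathbb R^d$. We also obtain a sharp bound when the hyperplanes may pass through outliers.

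## 1 Introduction

Many outlier detection methods search over univariate projections. The Stahel-Donoho outlyingness (SDO) of Stahel (1981) and Donoho (1982) standardizes each projection by its median and MAD, so it treats both tails alike. Rousseeuw, Raymaekers and Hubert (2018), henceforth RRH, replace the MAD by an upper scale $s_a$ and a lower scale $s_b$. The resulting DO takes linear time per direction. To retain affine invariance they use the normals of hyperplanes through $d$ random observations, and following Hubert and Van der Veeken (2008) they take $250d$ of these *hyperplane directions*.

The adjustment is only useful if $s_a$ and $s_b$ differ in some of the directions tried. RRH remark that the two scales get closer in most directions as $d$ and $n$ grow, and refer to Diaconis and Freedman (1984). This explanation leaves two gaps. First, that theorem concerns uniformly distributed directions, and under its hypotheses hyperplane directions need not give gaussian projections (Section 4). Second, the DO is a maximum, so rare directions can determine it. To know how much can be gained by adding directions, we must know how rare the skewed ones are.

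Earlier results mostly concern uniform directions. Klartag (2007) proved that most projections of an isotropic log-concave law are nearly gaussian. Johnston, Kabluchko and Prochno (2021) found the large deviations for the cube, where atypical projections consist of a non-gaussian part plus gaussian noise. Briend, Lugosi and Oliveira (2023) showed that random Tukey depth can require exponentially many directions, and Banerjee and Deb (2026) quantified the skewness seen by random directions in a rank-one model. Jiang, Lee and Vempala (2019) draw the direction from a second isotropic log-concave law. The closest work on hyperplane normals is by Nguyen and Vu (2016), who show that they resemble uniform directions when the coordinates are i.i.d. and subgaussian. None of these gives a large deviation rate for hyperplane directions, even for independent coordinates.

In this paper we obtain that rate for all log-concave distributions as $d\to\infty$, without assuming independence, symmetry or isotropy. This class contains the skew normal model of RRH and the uniform law on any convex body.

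Section 2 derives the rate. Section 3 turns it into bounds on the number of directions and treats contamination. Section 4 studies two examples, and Section 5 concludes.

## 2 A Rate for Hyperplane Directions

### 2.1 Setting

Throughout, $Z$ is a standard gaussian variable independent of everything else, with cdf $\Phi$ and density $\phi$. Put $q=\Phi^{-1}(3/4)$, $c=2.1$ and $A=E\min(Z,c)_+^2$. For a variable $Y$ with quartiles $Q_1,Q_2,Q_3$, the scales of RRH are given by
$$
s_a^2(Y)=\frac1A\,E\min\Big(Y-Q_2,\ \frac{c\,(Q_3-Q_2)}{q}\Big)_+^2,\qquad s_b(Y)=s_a(-Y).
$$
We call $R(Y)=\max(s_a/s_b,\ s_b/s_a)$ the *scale ratio*. More generally, a *shape functional* is a real function $T$ of nondegenerate univariate log-concave laws that is weakly continuous and invariant under all invertible affine maps. The scale ratio is one example. Another is the Kolmogorov distance between the standardized law and $\Phi$.

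Let $X,X_1,\ldots,X_d$ be i.i.d. from a distribution $F$ on $\mathbb R^d$ with a log-concave density. Let $V$ be a unit normal, with random sign, of the hyperplane through $X_1,\ldots,X_d$. We study
$$
p(F,r)=P\big(V\in\{v:\ T(v^TX)\ge r\}\big).
$$
It will be compared with
$$
\lambda(F,r)=\sup\Big\{E\,e^{-\ell(X)^2/2}:\ \ell:\mathbb R^d\to\mathbb R\text{ affine},\ \ T(\ell(X)+Z)\ge r\Big\}, \tag{1}
$$
where $\sup\emptyset=0$.

### 2.2 The Rate at a Given Distribution

Both $p$ and $\lambda$ are affine invariant, so we may take $X$ *isotropic*, that is, with mean zero and identity covariance. For $m$ in the Euclidean unit ball put
$$
a(m)=\sqrt{1-|m|^2},\qquad Y_m=m^TX+a(m)Z,
$$
and let $g_m$ be the density of $Y_m$. Every affine function has the form $\ell(x)=(m^Tx-t)/a(m)$ with $|m|<1$. Hence
$$
\lambda(F,r)=\sup\big\{\sqrt{2\pi}\,a(m)\,g_m(t):\ |m|<1,\ t\in\mathbb R,\ T(Y_m)\ge r\big\}. \tag{2}
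$$

We need two lemmas, which like all our results are proved in the supplementary material. The first says that the shape of $Y_m$ is controlled by a norm that is small on most of the unit sphere. We write $G$ for a standard gaussian vector.

**Lemma 1.** *Let $\eta>0$ and $d\ge d_0(T,\eta)$. For every isotropic log-concave $X$ in $\mathbb R^d$ there is a norm with $E\|G\|\le d^{1/4}$ such that, for all $m,m'$ in the Euclidean unit ball with $\|m-m'\|\le1$:*

*(i) $|T(Y_m)-T(Y_{m'})|\le\eta$;*

*(ii) $\sup_t|g_m(t)-g_{m'}(t)|\le\eta$, provided $a(m)\ge\eta$.*

**Lemma 2.** *For an integer $k\ge1$ let*
$$
\mu_j^+(k)=\sup E\big(|W|/\sqrt j\big)^{k},\qquad \mu_j^-(k)=\sup E\big(|W-w|/\sqrt j\big)^{-k},
$$
*with suprema over isotropic log-concave $W$ in $\mathbb R^j$ and $w\in\mathbb R^j$. Then $\mu_j^+(k)$ is finite for all $j$, and $\mu_j^-(k)$ is finite for $j>k$. Both have limit superior at most 1 as $j\to\infty$.*

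Our main result is the following.

**Proposition 1.** *Let $T$ be a shape functional and $0<\delta<1$. For $d\ge d_0(T,\delta)$, every log-concave $F$ on $\mathbb R^d$ and every $r$ satisfy*
$$
\lambda(F,r+\delta)-\delta\ \le\ p(F,r)^{1/d}\ \le\ \lambda(F,r-\delta)+\delta .
$$
*The upper bound also holds if $X_d$ is replaced by any fixed point of $\mathbb R^d$.*

The two factors in (2) have separate origins. The directions near $m$ in the norm of Lemma 1 include a fraction of about $a(m)^d$ of the sphere. Sampling from the data then favors hyperplanes that carry high density, by the factor $(\sqrt{2\pi}\,g_m(t))^d$. This second factor can be exponentially large, which is why results for uniform directions do not carry over. Formula (1) shows that it never makes up for the first.

### 2.3 The Most Favorable Distribution

For $r>T(Z)$ define
$$
\beta(r)=-\log\,\sup\big\{E\,e^{-U^2/2}:\ U\text{ univariate log-concave},\ T(U+Z)\ge r\big\}.
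$$
In each dimension the supremum of $\lambda(F,r)$ over log-concave $F$ equals $e^{-\beta(r)}$. So the best case reduces to a univariate problem.

**Proposition 2.** *(i) For every shape functional and $r>T(Z)$ we have $\beta(r)>0$.*

*(ii) For the scale ratio, as $r\downarrow1$,*
$$
\beta(r)\sim\frac12\Big(\frac{3(r-1)}{2\xi}\Big)^{2/3},\qquad 
\xi=\frac1A\Big(\int_0^c x^3\phi(x)\,dx+c^2q\,(1-\Phi(c))\Big).
$$
*Shifted and rescaled exponential variables $U$ attain this asymptotic value.*

For $c=2.1$ we find $\xi\approx1.215$, so the coefficient of $(r-1)^{2/3}$ is about $0.58$.

## 3 Consequences for Outlier Detection

### 3.1 The Number of Directions

Take a sample of size $n$ and $N$ subsets of $d$ observations, whose indices are chosen independently of the data. Let $\mathrm{DO}_N(y)$ and $\mathrm{SDO}_N(y)$ be the maxima of the univariate sample DO and SDO of $y$ over the resulting $N$ directions. The MAD is normalized to be consistent at the gaussian.

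**Proposition 3.** *Let the sample be i.i.d. from a log-concave $F_d$ on $\mathbb R^d$, with $d\to\infty$ and $n/d\to\infty$. Fix $r>1$ and $0<\delta<1$, and put $\lambda_d=\lambda(F_d,r)$ for $T=R$. Each of the following holds with probability tending to 1.*

*(i) If $N\le(\lambda_d+\delta)^{-d}$, all $N$ sample scale ratios are below $r+\delta$.*

*(ii) If $\lambda_d>\delta$, $N\ge(\lambda_d-\delta)^{-d}$ and the subsets are disjoint, some sample scale ratio exceeds $r-\delta$.*

*(iii) If $\log N=o(d)$, then*
$$
(1-\delta)\,\mathrm{SDO}_N(y)\le \mathrm{DO}_N(y)\le(1+\delta)\,\mathrm{SDO}_N(y)\qquad\text{for all }y\in\mathbb R^d .
$$

So replacing $250d$ by $d^{100}$, or even by $e^{d/\log d}$, does not preserve the skewness adjustment in high dimensions. Increasing the sample size does not help either.

### 3.2 Hyperplanes Through Outliers

It is well known that exponentially many subsets are needed to find one without outliers (see Maronna and Yohai 1995). Proposition 3 describes a different obstacle, since its data are clean. One might hope that well placed outliers would steer the hyperplanes toward skewed directions of the clean data. Their effect is limited.

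**Proposition 4.** *Let $T$ be a shape functional, $0<\delta<1$ and $d\ge d_1(T,\delta)$. Draw $d$ points independently from $(1-\varepsilon)F+\varepsilon H$, with $F$ log-concave and $H$ arbitrary. Let $p_\varepsilon$ be the probability that they span a hyperplane whose normal $v$ satisfies $T(v^TX)\ge r$, where $X\sim F$. Then*
$$
p_\varepsilon^{1/d}\le\varepsilon+(1-\varepsilon)\lambda(F,r-\delta)+\delta .
$$

The next section shows that this bound cannot be improved.

## 4 Application to Two Models

RRH simulate from the skew normal density $2\phi_d(y)\Phi(\alpha^Ty)$. After a rotation this is the law of $(U,G)$, where $U$ has the log-concave density $2\phi(u)\Phi(|\alpha|u)$ and $G\sim N(0,I_{d-1})$ is independent of $U$. Such models can be solved in every dimension.

**Proposition 5.** *Let $d\ge2$ and $X=(U,G)$, with $U$ log-concave and $G\sim N(0,I_{d-1})$ independent of $U$.*

*(i) Given $V$, the law of $V^TX$ is an affine image of that of $\Theta U+Z$. Here $\Theta$ is distributed as $|Z_0|/S$, where $S^2=\sum_{i=1}^d(U_i-\bar U)^2$ and $Z_0$ is an independent standard gaussian variable.*

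*(ii) Fix the law of $U$, as well as $0\le\varepsilon<1$, $t\in\mathbb R$ and $\theta>0$ with $T(\theta U+Z)>r$. If $H$ is the law of $(t,G)$, then*
$$
\liminf_{d\to\infty}p_\varepsilon^{1/d}\ge\varepsilon+(1-\varepsilon)\,E\,e^{-\theta^2(U-t)^2/2}.
$$
*For $r>T(Z)$, the functions $\ell=\theta(u-t)$ with $\theta>0$ suffice in (1).*

In this model the exact DO, taken over all directions, does keep its asymmetry. Adding independent noise to a log-concave variable cannot decrease any difference of quantiles (Lewis and Thompson 1981), so it cannot decrease $s_a$ or $s_b$. Hence the population DO at $xe_1$ and $-xe_1$ grows like $x/s_a(U)$ and $x/s_b(U)$ as $x\to\infty$. For exponential $U$ these slopes differ by a factor of about $2.6$ in every dimension. The loss in Proposition 3 is therefore caused by the choice of directions.

Our second model shows that the hypotheses of Diaconis and Freedman cannot replace log-concavity. Let $d=2k$, and let $G_1,G_2$ be independent standard gaussian vectors in $\mathbb R^k$. Let $X$ equal $\sigma(G_1,\eta G_2)$ or $\sigma(\eta G_1,G_2)$ with probability $1/2$ each, where $\sigma^2=2/(1+\eta^2)$. Then $X$ is isotropic and $|X|^2/d\to1$ in probability, so uniform directions give gaussian projections in the limit.

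With probability tending to 1, one component, say the first, supplies at least $k+1$ of the $d$ points. The first blocks of these points affinely span $\mathbb R^k$, so for fixed $d$ the first block of $V$ tends to zero as $\eta\to0$. If $\eta=\eta_d\to0$ fast enough, the projection on $V$ thus converges in probability to an equal mixture of $N(0,2)$ and a point mass at zero.

## 5 Conclusion

For high-dimensional log-concave data, formula (1) gives the exponential number of hyperplane directions needed before the two DO scales differ by a given factor. With subexponentially many directions and $n/d\to\infty$, the computed DO reduces to the computed SDO. These results are asymptotic and the threshold $d_0$ is not explicit. They do not affect the bivariate and trivariate applications of RRH. In high dimensions, however, retaining the adjustment at subexponential cost requires another way of generating directions.

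## Supplementary Material

We write $C$ for constants that may change from line to line, and $\mathcal L$ for the set of univariate log-concave laws with mean 0 and variance 1. All $o(\cdot)$ terms are uniform in $F$. We use the following known facts.

**(F1)** Projections and convolutions preserve log-concavity. Isotropic log-concave densities on $\mathbb R^j$ are bounded by a constant $C_j$, and densities in $\mathcal L$ satisfy $g(t)\le Ce^{-|t|/C}$ (see Lovász and Vempala 2007).

**(F2)** Nondegenerate weak limits of log-concave laws are log-concave, and the densities converge uniformly if the limiting density is continuous (Cule and Samworth 2010, Proposition 2). Together with (F1) this shows that $\mathcal L$ is compact, and that the moments are continuous on $\mathcal L$ and determine the law.

**(F3)** An isotropic log-concave $W$ in $\mathbb R^j$ satisfies $\operatorname{Var}\psi(W)\le C_P\,E|\nabla\psi(W)|^2$ for locally Lipschitz $\psi$, with $1\le C_P\le C\log(2j)$ (Klartag 2023). We do not need the dimension-free bound of Bizeul, Klartag and Lehec (2026).

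**(F4)** For $n_1\times n_2$ matrices $M_i$ we have $E\|\sum_iG_iM_i\|_{op}\le\sqrt{2\nu\log(n_1+n_2)}$, where $\nu=\max(\|\sum M_iM_i^T\|_{op},\|\sum M_i^TM_i\|_{op})$ (Tropp 2015, Theorem 4.1.1).

**(F5)** For any norm, the Euclidean unit ball can be covered by $\exp(C(E\|G\|)^2)$ balls of radius $1/2$ in that norm (Pajor and Tomczak-Jaegermann 1986).

**(F6)** Fix $z\in\mathbb R^d$ and let $V$ be the normal of the hyperplane through $z,X_1,\ldots,X_{d-1}$. Let $\Delta_z$ be the $(d-1)$-volume of the parallelotope spanned by the $X_i-z$. For any function $\psi\ge0$ of $(V,X_1,\ldots,X_{d-1})$, the Blaschke-Petkantschin formula (Schneider and Weil 2008, Theorem 7.2.1) gives
$$
E\psi=\frac12\int_{S^{d-1}}g_v(v^Tz)^{d-1}\,E_v[\psi\,\Delta_z]\,dv. \tag{3}
$$
Here $dv$ is surface measure. Under $E_v$ we have $V=v$, and the $X_i$ are i.i.d. from the density of $F$ restricted to $\{x:v^Tx=v^Tz\}$ and normalized.

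Finally, let $\omega$ be the surface area of $S^{d-2}$. Stirling's formula yields
$$
\omega\sqrt{d!}=(2\pi)^{d/2}e^{o(d)}. \tag{4}
$$

**Proof of Lemma 1.** Let $\Lambda(\theta)=\log Ee^{\theta^TX}$, with cumulant tensors $\kappa_k=\nabla^k\Lambda(0)$. For tensors, $|\cdot|$ denotes the Hilbert-Schmidt norm. For a symmetric tensor $S$ of order $j$ define the Appell polynomial
$$
h_S(x)=\big\langle S,\nabla_\theta^j\,e^{\theta^Tx-\Lambda(\theta)}\big\rangle\big|_{\theta=0}.
$$
For $j\ge1$ it satisfies $Eh_S(X)=0$ and $\partial_ih_S=j\,h_{S(e_i,\cdot)}$. Applying (F3) $j$ times gives $Eh_S(X)^2\le(j!)^2C_P^j|S|^2$.

Differentiating $\nabla\Lambda=E[Xe^{\theta^TX-\Lambda}]$ at zero now shows that
$$
|\kappa_{j+1}(u,S)|=|E[(u^TX)h_S(X)]|\le j!\,C_P^{j/2}|u||S|. \tag{5}
$$
(Estimates of this type, and derivatives of exponential tilts, are central in Bizeul, Klartag and Lehec (2026), who build on work of Song and Zhang.) By (5) the map $L_j:u\mapsto\kappa_{j+1}(u,\cdot)$ has operator norm at most $j!\,C_P^{j/2}$. Also $L_0=0$.

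In the same way, differentiating $\nabla^2\Lambda+\nabla\Lambda\otimes\nabla\Lambda=E[X\otimes X\,e^{\theta^TX-\Lambda}]$ gives, for any matrix $B$ and $j\ge1$,
$$
\kappa_{j+2}(B,S)=E[(X^TBX-\operatorname{tr}B)\,h_S(X)]-\sum_{i=0}^j\binom ji\big\langle(L_i\otimes L_{j-i})B,\ S\big\rangle .
$$
Since $\operatorname{Var}(X^TBX)\le4C_P|B|^2$ by (F3), we obtain
$$
|\kappa_{j+2}(B,S)|\le(j+3)\,j!\,C_P^{(j+1)/2}|B||S|. \tag{6}
$$
By symmetrization, (5) and (6) hold for all tensors $S$.

For $k\ge3$ view $\kappa_k(u,\cdot)$ as a $d\times d^{k-2}$ matrix $M_k(u)$, and apply (F4) to $M_k(G)=\sum_iG_iM_k(e_i)$. The two matrices defining $\nu$ have quadratic forms $u\mapsto|\kappa_k(u,\cdot)|^2$ and $S\mapsto|\kappa_k(\cdot,\cdot,S)|^2$, which are bounded by (5) and (6). Therefore
$$
E\|M_k(G)\|_{op}\le C_k(\log 2d)^{k/2}. \tag{7}
$$
The $k$-th cumulant of $Y_m$ is $\kappa_k(m,\ldots,m)$. Changing one argument at a time shows that it differs from that of $Y_{m'}$ by at most $k\|M_k(m-m')\|_{op}$.

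We claim that there are $K$ and $\zeta>0$, depending only on $T$ and $\eta$, with the following property. If the cumulants of orders $3,\ldots,K$ of two laws in $\mathcal L$ differ by at most $\zeta$, then their values of $T$ differ by at most $\eta$. If moreover the first has an $\eta^{-2}$-Lipschitz density, the densities differ by at most $\eta$.

If not, take pairs of counterexamples with $K\to\infty$ and $\zeta\to0$. By (F2), along a subsequence both members converge to the same law, so the difference in $T$ tends to zero. In the Lipschitz case the limit has a Lipschitz density, and both densities converge uniformly to it. This contradiction proves the claim.

Note that $g_m$ is $\eta^{-2}$-Lipschitz when $a(m)\ge\eta$. Hence the norm
$$
\|u\|=\frac{|u|}{d}+\frac1\zeta\sum_{k=3}^Kk\,\|M_k(u)\|_{op}
$$
satisfies (i) and (ii). By (7), $E\|G\|\le d^{1/4}$ for large $d$. $\square$

**Proof of Lemma 2.** Finiteness follows from (F1), since $|x|^{-k}$ is locally integrable in $\mathbb R^j$ for $j>k$.

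By (F3) we have $\operatorname{Var}|W-w|=o(j)$, while $E|W-w|^2=j+|w|^2$. So $|W|/\sqrt j\to1$ and $\min(1,|W-w|/\sqrt j)\to1$ in probability, uniformly in $W$ and $w$. It remains to check uniform integrability.

Jensen's inequality and (F1) give $E(|W|^2/j)^k\le\max_iEW_i^{2k}\le C_k$. For the negative moments let $j\ge2k+1$, and form $n_0=\lfloor j/(2k+1)\rfloor$ disjoint blocks $I$ of $2k+1$ coordinates. By convexity of $x^{-k}$ and (F1),
$$
E\big(|W-w|^2/j\big)^{-k}\le(j/n_0)^k\max_IE|W_I-w_I|^{-2k}\le C_k. \qquad\square
$$

**Proof of Proposition 1, upper bound.** Take $X$ isotropic. By conditioning it suffices to treat a fixed point $X_d=z$. Let $0<\eta<\delta$ and take the norm of Lemma 1.

We first truncate $\Delta_z$. Write $\Delta(\cdot)$ for the volume of the parallelotope spanned by its arguments. Expanding the exterior product of the $X_i-z$ gives
$$
\Delta_z\le\Delta(X_1,\ldots,X_{d-1})+|z|\sum_{i=1}^{d-1}\Delta(X_l:\ l\le d-1,\ l\ne i).
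$$
Each volume on the right is a product of successive distances to spans. Given the earlier points, these distances are norms of isotropic log-concave vectors in dimensions $d,d-1,\ldots$. Lemma 2 thus yields
$$
(E\Delta_z^k)^{1/k}\le(1+|z|)\,e^{o(d)}\sqrt{d!}
$$
for each fixed $k$. Put $\Delta^*=(1+|z|)e^{\eta d}\sqrt{d!}$. Markov's inequality with a large $k=k(\eta)$ gives $P(\Delta_z>\Delta^*)\le\eta^d$ for large $d$.

Let $\mathcal A=\{v\in S^{d-1}:T(Y_v)\ge r\}$. By (3),
$$
P(V\in\mathcal A)\le\eta^d+\Delta^*\int_{\mathcal A}g_v(v^Tz)^{d-1}dv. \tag{8}
$$

By (F5) the unit ball is a union of $e^{C\sqrt d}$ compact convex cells of $\|\cdot\|$-diameter at most 1. (Subexponential covers play a similar role in Chatterjee and Dembo (2016).) Consider a cell that meets $\mathcal A$. Let $\mathcal K$ be its intersection with the sphere, $m$ its point of least Euclidean norm, and $\rho=a(m)+1/d$.

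For $v\in\mathcal K$ convexity gives $(v-m)^Tm\ge0$, hence $|v-m|\le a(m)$. Moreover, for $d\ge1/\eta$,
$$
\sqrt{2\pi}\,\rho\,\sup_tg_v(t)\le\bar\lambda:=\lambda(F,r-\eta)+C\eta. \tag{9}
$$
If $a(m)<\eta$ this follows from (F1). Otherwise Lemma 1 gives $T(Y_m)\ge r-\eta$ and $g_v\le g_m+\eta$, and we apply (2).

The points $sv$ with $v\in\mathcal K$ and $1-1/d\le s\le1$ lie within distance $\rho$ of $m$. Also $\int_{1-1/d}^1s^{d-1}ds\ge1/(2d)$. Using polar coordinates and then slicing orthogonally to $z$,
$$
\int_{\mathcal K}e^{-|v^Tz|/C}dv\le2d\int_{|x-m|\le\rho}e^{-|x^Tz|/C}dx\le\frac{C'\,\omega\,\rho^{d-1}}{1+|z|}.
$$
Bound one factor $g_v(v^Tz)$ by (F1) and the other $d-2$ by (9). As $\rho\le2$, this gives
$$
\int_{\mathcal K}g_v(v^Tz)^{d-1}dv\le\frac{C\,\omega}{1+|z|}\Big(\frac{\bar\lambda}{\sqrt{2\pi}}\Big)^{d-2}.
$$
Summing over the cells and using (4) in (8), we get
$$
P(V\in\mathcal A)\le\eta^d+e^{\eta d+o(d)}\,\bar\lambda^{\,d-2}
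$$
uniformly in $z$. Since $C\eta\le\bar\lambda\le1+C\eta$, the bound follows by taking $\eta$ small in terms of $\delta$. $\square$

**Proof of Proposition 1, lower bound.** We may assume $\lambda(F,r+\delta)>\delta$. By (2) there are $m$ and $t_0$ such that $T(Y_m)\ge r+\delta$ and, with $a=a(m)$,
$$
\lambda_0:=\sqrt{2\pi}\,a\,g_m(t_0)\ge\lambda(F,r+\delta)-\delta/2\ge\delta/2 .
$$
By (F1), both $a$ and $g_m(t_0)$ are at least $\delta/C$. Choose $\eta=\eta(\delta)\le\delta/24$ so small that $a\ge\eta$ and $h:=g_m(t_0)-2\eta\ge\eta$.

With the norm of Lemma 1 put
$$
\mathcal B=\{v\in S^{d-1}:\|v-m\|\le1\},\qquad I=[t_0,\,t_0+\eta^3].
$$
Every $v\in\mathcal B$ satisfies $T(Y_v)\ge r$. Since $g_m$ is $\eta^{-2}$-Lipschitz, it also satisfies $g_v\ge h$ on $I$.

We first bound the surface measure $|\mathcal B|$. Write $m=|m|e$ with $|e|=1$. Consider $v=se+\sqrt{1-s^2}\,w$, where $|m|-1/d\le s\le|m|$ and $w$ is uniform on the unit sphere of $e^\perp$. Jensen's inequality gives $\|e\|\le2E\|G\|\le2d^{1/4}$ and $E\|w\|\le Cd^{-1/4}$. Since $\|v-m\|\le\|e\|/d+\|w\|$, for large $d$ at least half of the $w$ yield $v\in\mathcal B$. Hence
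$$
|\mathcal B|\ge\frac{\omega}{2d}\,(a^2-d^{-2})^{(d-3)/2}=\omega\,a^d\,e^{o(d)}. \tag{10}
$$
Put $\mathcal B_z=\{v\in\mathcal B:v^Tz\in I\}$. By Fubini's theorem, $E|\mathcal B_{X_d}|\ge h\eta^3|\mathcal B|$.

Next we show that $\Delta_z$ is not too small. Let $\sqrt j\,D_j$ be the distance from $X_{d-j+1}-z$ to the span of the earlier $X_i-z$. Choose an integer $J\ge2$ with $e^{-(J-1)\eta}\le\delta/8$, and factor
$$
\Delta_z=\sqrt{d!}\;\Pi_1\Pi_2,\qquad \Pi_1=\prod_{j=J+1}^dD_j,\qquad\Pi_2=\prod_{j=2}^JD_j .
$$
Let $\mathcal E$ be the event $\{\Pi_1<e^{-\eta d}\}$. Successive conditioning and Lemma 2 give
$$
E[\Pi_1^{-J}\Pi_2^{-1}]\le\prod_{j=J+1}^d\mu_j^-(J)\prod_{j=2}^J\mu_j^-(1)\le e^{o(d)}.
$$
Applying (3) with $\psi=\mathbf 1_{\mathcal E}/\Delta_z$ we find, uniformly in $z$,
$$
\frac{\sqrt{d!}}2\int_{S^{d-1}}g_v(v^Tz)^{d-1}P_v(\mathcal E)\,dv=E\Big[\frac{\mathbf 1_{\mathcal E}}{\Pi_1\Pi_2}\Big]\le(\delta/8)^d\,e^{o(d)}. \tag{11}
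$$

Now let $v\in\mathcal B_z$ and work under $P_v$. Given the earlier points, there is a unit vector $u\perp v$ that is orthogonal to all the earlier $X_i-z$. Then $\sqrt j\,D_j\ge|u^T(X_{d-j+1}-z)|$. By (F1) in dimension 2, the conditional density of $u^TX_{d-j+1}$ is at most $C/h\le C/\eta$. So there is a constant $c_0=c_0(\delta)>0$ such that $\Pi_2\ge2c_0$ with probability at least $1/2$, given the points that determine $\Pi_1$. It follows that
$$
E_v\Delta_z\ge c_0\,e^{-\eta d}\sqrt{d!}\,\big(1-P_v(\mathcal E)\big).
$$

Insert this in (3) with $\psi=\mathbf 1\{V\in\mathcal B_z\}$, use (11), and average over $z=X_d$. We obtain
$$
p(F,r)\ge c_0\,e^{-\eta d}\Big(\tfrac12\sqrt{d!}\;h^d\eta^3|\mathcal B|-(\delta/8)^de^{o(d)}\Big).
$$
By (10) and (4), the first term in parentheses is at least $(\sqrt{2\pi}\,ah)^de^{o(d)}$. Since $\sqrt{2\pi}\,ah\ge\lambda_0-6\eta\ge\delta/4$, the second term is negligible. Thus $p(F,r)^{1/d}\ge\lambda_0-7\eta-o(1)$, which exceeds $\lambda(F,r+\delta)-\delta$ for large $d$. $\square$

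**Proof of Proposition 2.** For (i), suppose $Ee^{-U_k^2/2}\to1$. Then $U_k\to0$ in probability, so $T(U_k+Z)\to T(Z)<r$.

For (ii) write $U=\tau W-t$ with $\tau>0$ and the law of $W$ in $\mathcal L$. Put $\gamma=EW^3$ and $e=\gamma\tau^3/6$. By (F1), the error terms below are uniform in $W$ and $x$.

Expand $E\Phi(x-\tau W)$ in $\tau$ and compare with the case of gaussian $W$. This shows that $Y=(\tau W+Z)/\sqrt{1+\tau^2}$ has cdf
$$
\Phi(x)-e(x^2-1)\phi(x)+O(\tau^4).
$$
Its median is $Q_2=-e+O(\tau^4)$, so $Y-Q_2$ has cdf $\Phi(x)-ex^2\phi(x)+O(\tau^4)$. Hence $(Q_3-Q_2)/q=1+eq+O(\tau^4)$, and
$$
s_a^2(Y)=\frac1A\int_0^{c(Q_3-Q_2)/q}2x\,P(Y-Q_2>x)\,dx=1+2\xi e+O(\tau^4).
$$
For $s_b$ the sign of $e$ is reversed. Therefore
$$
R(U+Z)=1+\xi|\gamma|\tau^3/3+O(\tau^4). \tag{12}
$$
The same comparison for the density of $\tau W+Z$ gives
$$
\sup_tE\,e^{-(\tau W-t)^2/2}=1-\tau^2/2+O(\tau^3). \tag{13}
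$$

On $\mathcal L$ we have $|\gamma|\le2$ (Bubeck and Eldan 2015), with equality for the centered exponential. Taking $W$ exponential in (12) and (13) gives the required upper bound on $\beta(r)$. In particular $\beta(r)\to0$ as $r\downarrow1$. Nearly optimal $U$ then tend to zero in probability, which by (F1) forces $\tau\to0$. For these $U$, (12) yields $\tau^3\ge(1-o(1))\,3(r-1)/(2\xi)$, and (13) gives the lower bound. $\square$

**Proof of Proposition 3.** Take $F_d$ isotropic. Halfspaces have VC dimension $d+1$, so the empirical and population cdfs of all projections differ by $O_P(\sqrt{d/n})$, uniformly in the direction. The functionals $s_a$, $s_b$ and MAD are positive and weakly continuous at each law of the compact set $\mathcal L$. Hence the ratios of their sample values to their population values tend to 1 in probability, uniformly over all directions. It thus suffices to consider population scales.

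Each subset is an i.i.d. sample from $F_d$. For (i), the union bound and Proposition 1 give
$$
N\,p(F_d,r+\delta/2)\le N(\lambda_d+\delta/2)^d\to0.
$$
For (ii), the directions are independent and
$$
N\,p(F_d,r-\delta/2)\ge N(\lambda_d-\delta/2)^d\to\infty.
$$

For (iii), apply Propositions 1 and 2(i) with $T$ the Kolmogorov distance to $\Phi$. Any fixed positive distance has exponentially small probability, so the largest of the $N$ distances tends to zero in probability. Thus $s_a$, $s_b$ and MAD tend to 1 in all $N$ directions simultaneously. The univariate DO and SDO have the same numerator, and the claim follows. $\square$

**Proof of Proposition 4.** Take $F$ isotropic and put $\theta=\min(1,\lambda(F,r-\delta)+\delta/2)$. Condition on which points come from $H$ and on their positions. We may assume that these are affinely independent, since otherwise no hyperplane is spanned.

Suppose that $k\le d-1$ points come from $F$. Project onto the $(k+1)$-dimensional subspace orthogonal to all differences of the outliers. The outliers map to a single point $z$, and the other $k$ points become i.i.d. isotropic log-concave vectors. The normal $V$ lies in this subspace, where it is the normal of the hyperplane through these $k+1$ images. By (1), projecting does not increase $\lambda$.

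The last statement of Proposition 1 therefore bounds the conditional probability by $\theta^k$ once $k\ge d_0(T,\delta/2)$. For $k=d$ the same bound holds directly. Since $\theta\ge\delta/2$, the bound $C\theta^k$ holds for all $k$, with $C=C(T,\delta)$. Averaging over $k\sim\mathrm{Bin}(d,1-\varepsilon)$ gives $p_\varepsilon\le C(\varepsilon+(1-\varepsilon)\theta)^d$, which implies the result. $\square$

**Proof of Proposition 5.** Almost surely the hyperplane through the points $(U_i,G_i)$ is a graph $u=b_0+b^Tg$. The projection is then proportional to $U-b^TG$, so $\Theta=1/|b|$.

Project the $d$ equations $U_i=b_0+b^TG_i$ onto the orthogonal complement of $(1,\ldots,1)$. This gives $\tilde U=\Gamma b$, where $|\tilde U|=S$ and $\Gamma$ is an independent square matrix with i.i.d. standard gaussian entries. By rotation invariance, $|b|$ is distributed as $S|\Gamma^{-1}e_1|$. Now $1/|\Gamma^{-1}e_1|$ is the distance from the first row of $\Gamma$ to the span of the other rows, which is distributed as $|Z_0|$. This proves (i).

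The same argument applies in (ii), with each $U_i$ replaced by $t$ with probability $\varepsilon$. Choose $\theta'>\theta$ such that $T(sU+Z)>r$ for all $s\in[\theta,\theta']$. Since $S^2\le\sum_i(U_i-t)^2$,
$$
p_\varepsilon\ge2(\theta'-\theta)\,E[S\,\phi(\theta'S)]\ge\frac{2(\theta'-\theta)}{\sqrt{2\pi}}\Big(\varepsilon+(1-\varepsilon)Ee^{-\theta'^2(U-t)^2/2}\Big)^d\,\tilde ES .
$$
Here $\tilde E$ reweights the law of each $U_i$ proportionally to $e^{-\theta'^2(u-t)^2/2}$. We have $\tilde ES\ge\tilde E|U_1-U_2|/\sqrt2$, a positive constant that does not depend on $d$. Take $d$-th roots, let $d\to\infty$, and then let $\theta'\downarrow\theta$.

Finally, let $\ell=\theta(u-t)+b^Tg$ and $\sigma^2=1+|b|^2$. The function $\ell_0=\theta(u-t)/\sigma$ gives the same value of $T$, and $Ee^{-\ell(X)^2/2}=\sigma^{-1}Ee^{-\ell_0(X)^2/2}$. So we may take $b=0$ in (1). The sign of $\theta$ is irrelevant, and functions that do not involve $u$ are infeasible when $r>T(Z)$. $\square$
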